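# Feedback forms and quasi feedback forms under restricted derivative feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real linear time-invariant differential-algebraic systems have canonical forms and decoupled quasi forms under proportional (P) and under proportional-derivative (PD) state feedback. These two equivalences belong to a family indexed by a matrix pencil $\Phi$, which prescribes how states and their derivatives may enter the inputs. Allowing all input transformations compatible with $\Phi$, we determine for which $\Phi$ each kind of form survives. Every PD class splits into finitely many $\Phi$-classes exactly when $\Phi$ consists of unrestricted PD inputs and a regular part with two properties: the sizes of the largest Jordan blocks of its eigenvalues, infinity included, sum to at most three, and it does not have three Jordan blocks two of which have size three. For at most three real ratios of proportional to derivative action we give the canonical form explicitly. Every system has a decoupled quasi form exactly when $\Phi(\lambda)$ has full row rank for all complex $\lambda$ and the nilpotent blocks of $\Phi$ have size one. Only mixtures of P inputs and PD inputs satisfy both criteria.

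**Keywords:** differential-algebraic systems, feedback forms, derivative feedback, Wong sequences, Hessenberg flags.

## 1 Introduction

The objects of this note are the control systems
$$E\dot x(t)=Ax(t)+Bu(t),\qquad E,A\in\mathbb R^{\ell\times n},\quad B\in\mathbb R^{\ell\times m},$$
written $[E,A,B]\in\Sigma_{\ell,n,m}$. No rank or regularity condition is imposed, and dimensions may be zero.

Loiseau, Özçaldiran, Malabre and Karcanias [7] found canonical forms under P-feedback and PD-feedback. Their only continuous invariants are the eigenvalues of the uncontrollable ODE part. Berger, Ilchmann and Trenn [2] introduced quasi forms for both equivalences. These decouple a system into a completely controllable part, an uncontrollable ODE, and a part with only the trivial solution. Shayman and Zhou [10] studied feedback in which all inputs use one fixed ratio of proportional to derivative action.

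The inputs of a system need not be alike, however. Some may accept derivatives and others not, and the ratios may differ. The general law is
$$u=-\Phi(\tfrac{d}{dt})Kx+v,$$
with a fixed pencil $\Phi$ and a free gain $K$. We ask: *for which $\Phi$ does the classification need no new continuous invariants, and for which $\Phi$ is there a decoupled quasi form?* To our knowledge, neither question has been considered.

In Section 2 we show that, apart from restrictions on input transformations, these laws account for all subgroups of the PD-feedback group that contain the state and equation transformations. In Section 3 we obtain complete invariants for every regular $\Phi$ from Wong sequences. In Section 4 we answer the first question (Theorem 4.5). Three ratios can be combined and four cannot, and there is one further obstruction among regular pencils, which first occurs with seven inputs. We also derive a canonical form for three ratios together with PD inputs (Theorem 4.7), which contains both forms of [7]. In Section 5 we answer the second question (Theorem 5.2), extending both decoupled forms of [2].

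The first question leads to Hessenberg flags [6] of a matrix, up to its centralizer. Parts of this auxiliary problem are known in other terms. Finiteness for quadratic minimal polynomials is contained in [4, 8]. Hessenberg flags can also be read as graded Cohen–Macaulay modules over the homogenized minimal polynomial. Cubics without a triple root then give the singularities $D_4$ and $D_\infty$, whose modules are classified in [5, 12]. We prove these cases directly. For a triple root, infinite families are known to exist [11], but we do not know of an earlier determination of the Jordan types that remain finite.

## 2 Feedback pencils

Let $N_j\in\mathbb R^{j\times j}$ be the lower shift, and let
$$\Lambda_j(s)=s[I_j,0]-[0,I_j]\in\mathbb R[s]^{j\times(j+1)}.$$
By Kronecker's theorem, a complex pencil is strictly equivalent to a direct sum, unique up to order, of blocks $\Lambda_j$, $\Lambda_j^\top$ ($j\ge0$), Jordan blocks $(s-\lambda)I-N_j$, and Jordan blocks $sN_j-I$ at infinity. Over $\mathbb R$, conjugate Jordan blocks are merged.

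### 2.1 Φ-feedback equivalence

**Definition 2.1 (Φ-equivalence).** A *feedback pencil* is a pencil $\Phi(s)=sG-H\in\mathbb R[s]^{m\times k}$ whose columns are linearly independent over $\mathbb R$. Let $\mathcal F$ be their real span, and put $GL_\Phi=\{V\in GL_m(\mathbb R): V\mathcal F=\mathcal F\}$. Two systems in $\Sigma_{\ell,n,m}$ are *$\Phi$-equivalent* if
$$[sE_1-A_1,\ B_1]=S\,[sE_2-A_2,\ B_2]\begin{bmatrix}T&0\\ \Phi(s)K&V\end{bmatrix}\tag{2.1}$$
for some real invertible $S,T$, some $V\in GL_\Phi$ and some $K\in\mathbb R^{k\times n}$.

The choice $\Phi=I$ gives P-feedback equivalence, and $\Phi=\operatorname{diag}(\Lambda_1,\dots,\Lambda_1)$ gives PD-feedback equivalence. We therefore call a block $\Lambda_1$ of $\Phi$ a *PD input*.

**Proposition 2.2 (Intermediate groups).** *Let $n\ge1$, and let $\mathcal G$ be a group of PD-feedback transformations that contains all state and equation transformations. Then, for some $\Phi$, the group $\mathcal G$ consists of the transformations (2.1) with $V$ in a subgroup of $GL_\Phi$.*

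*Proof.* It suffices to consider the right factors. Let $\mathcal N$ be the additive group of pencils $F$ with $\left[\begin{smallmatrix}I&0\\F&I\end{smallmatrix}\right]\in\mathcal G$. Conjugation shows $\mathcal NT\subseteq\mathcal N$ for invertible $T$. Every square matrix is a sum of two invertible ones, so this holds for all $T$. Hence $\mathcal N$ consists of all pencils with columns in some real subspace $\mathcal F$.

If $g=\left[\begin{smallmatrix}I&0\\F&V\end{smallmatrix}\right]\in\mathcal G$, then its conjugate $g'=\left[\begin{smallmatrix}I&0\\2F&V\end{smallmatrix}\right]$ lies in $\mathcal G$. The product $g'g^{-1}$ shows $F\in\mathcal N$. Thus $\operatorname{diag}(I,V)\in\mathcal G$, and conjugation by it gives $V\mathcal F=\mathcal F$. ∎

**Remark 2.3 (Normalizations).** Replacing $\Phi$ by a strictly equivalent pencil is a change of input coordinates. Relation (2.1) is also preserved if one rotation $(E,A)\mapsto(cE-dA,\,dE+cA)$, $c^2+d^2=1$, is applied to both systems and to $(G,H)$. A rotation moves eigenvalues and preserves the sizes of Jordan blocks. For classification, a regular $\Phi$ may therefore be assumed to be $sI-X$.

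**Definition 2.4 (Finite type).** A feedback pencil $\Phi$ is of *finite type* if, for all $\ell$ and $n$, every PD class in $\Sigma_{\ell,n,m}$ is a finite union of $\Phi$-classes.

The *reduced pencil* of a system is $Q(sE-A)$, where $Q$ has full row rank and $\ker Q=\operatorname{im}B$. Two systems of the same size are PD-equivalent if, and only if, their reduced pencils are strictly equivalent; see [7] and [2, Sec. 4.2].

**Example 2.5 (Four ratios).** Let $\Phi=\operatorname{diag}(s-\lambda_1,\dots,s-\lambda_4)$ with distinct real $\lambda_i$. Let $A_t$ have the rows $(1,0)$, $(0,1)$, $(1,1)$, $(1,t)$. The systems $[0,A_t,I_4]$ are all PD-equivalent. In (2.1), $V$ and $S=V^{-1}$ are diagonal, and evaluating row $i$ at $\lambda_i$ removes the feedback. The first three rows force $T$ to be scalar, so $t$ is invariant. Thus $\Phi$ is not of finite type.

### 2.2 The extended pencil

A *morphism* $p:M\to M'$ of pencils is a pair $(p^c,p^r)$ of constant matrices with $M'(s)p^c=p^rM(s)$. A system defines its *extended pencil* $M$ and a morphism $f$ by
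$$M(s)=[sE-A,\ B\Phi(s)],\qquad f=(\iota,B):\Phi\to M,\qquad \iota=\begin{bmatrix}0\\I_k\end{bmatrix}.$$
Conversely, every morphism $f:\Phi\to M$ with injective $f^c$ comes from a system after a change of basis. Morphisms of pencils are modules over a finite-dimensional algebra. By the Krull–Schmidt theorem [1], they decompose uniquely into indecomposable direct summands.

**Lemma 2.6.** *Let $V\in GL_\Phi$, write $V\Phi=\Phi W$, and let $h=(W,V)$ be the corresponding automorphism of $\Phi$. Then (2.1) holds for some $S,T,K$ if, and only if, $f_1=gf_2h$ for an isomorphism $g:M_2\to M_1$.*

*Proof.* Write $g=(\widehat T^{-1},S)$. The second condition says that $M_1=SM_2\widehat T$, $B_1=SB_2V$ and $\widehat T\iota=\iota W$. The last equation means $\widehat T=\left[\begin{smallmatrix}T&0\\K&W\end{smallmatrix}\right]$, and then the first two are equivalent to (2.1). ∎

The next argument is the standard one for minimal morphisms, cf. [1].

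**Lemma 2.7.** *Let $f_i:\Phi\to M_i$, $i=1,2$, where $M_1\cong M_2$. If $f_1=af_2$ and $f_2=bf_1$ for some morphisms $a,b$, then $f_1=gf_2$ for an isomorphism $g$.*

*Proof.* For large $j$, Fitting's lemma gives
$$M_2=\operatorname{im}(ba)^j\oplus\ker(ba)^j,\qquad M_1=\operatorname{im}(ab)^j\oplus\ker(ab)^j.$$
The morphism $a$ restricts to an isomorphism of the first summands, and $f_2=(ba)^jf_2$ maps into the first summand. The second summands are isomorphic by cancellation. Combine the two isomorphisms. ∎

**Lemma 2.8.** *Let $\Phi=\operatorname{diag}(\Phi',\Phi'')$.*

*(a) If $\Phi$ is of finite type, then so is $\Phi'$.*

*(b) Suppose that $\Phi''$ consists of PD inputs. Then every system is $\Phi$-equivalent to the direct sum of a system with feedback pencil $\Phi'$ and a stateless system $0=[I_r,0]u''$. If $\Phi'$ is of finite type, then so is $\Phi$.*

*Proof.* (a) Append the stateless system $0=u''$. This preserves PD-equivalence. By Lemma 2.6 and Krull–Schmidt, it takes $\Phi'$-inequivalent systems to $\Phi$-inequivalent ones.

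(b) Write $B=[B',B'']$ and transform $B''$ to $\left[\begin{smallmatrix}0&0\\I_r&0\end{smallmatrix}\right]$. PD-feedback through $B''$ clears the last $r$ rows of $sE-A$. A matrix $\left[\begin{smallmatrix}I&0\\ *&I\end{smallmatrix}\right]\in GL_\Phi$ clears those of $B'$. The reduced pencil is unchanged. Hence the first summands arising from one PD class lie in finitely many PD classes. ∎

## 3 Input Wong sequences

In this section $\Phi=sI-X$, so that $GL_\Phi$ is the centralizer of $X$. Subspaces are complex, and inverses applied to subspaces denote preimages. We write $\mathcal S^\perp$ for the space of row vectors that annihilate $\mathcal S$.

**Definition 3.1 (Input Wong sequences).** Let $f:\Phi\to M=s\mathbf E-\mathbf A$; for a system, $\mathbf E=[E,B]$ and $\mathbf A=[A,BX]$. Let $\mathcal W^0=\{0\}$, let $\mathcal V_\lambda^0$ be the whole domain of $M$, and put
$$\mathcal W^{j+1}=\mathbf E^{-1}(\mathbf A\mathcal W^j),\qquad \mathcal V_\lambda^{j+1}=\mathbf E^{-1}\big((\mathbf A-\lambda\mathbf E)\mathcal V_\lambda^j\big).$$
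The *input Wong sequences* are
$$\mathcal U^j=(f^c)^{-1}\mathcal W^j,\qquad \mathcal U^j_\lambda=(f^c)^{-1}\mathcal V^j_\lambda,$$
where $\lambda$ runs over the eigenvalues of $X$.

The second family plays the role of the height filtration in the theory of valuated groups [9].

**Proposition 3.2 (Properties).** *Let $q$ be the number of columns of $M$.*

*(a) The $\mathcal U^j$ increase and the $\mathcal U_\lambda^j$ decrease. Both are constant for $j\ge q$, and $\mathcal U^q\subseteq\mathcal U_\lambda^q$.*

*(b) $X\mathcal U^j\subseteq\mathcal U^{j+1}$ and $(X-\lambda I)\mathcal U^j_\lambda\subseteq\mathcal U^{j+1}_\lambda$. In particular, $\mathcal U_\lambda^j$ is $X$-invariant and contains the generalized eigenspaces of all other eigenvalues.*

*(c) Morphisms $f:\Phi\to\Lambda_j$ correspond bijectively to row vectors $x$, the rows of $f^c$ being $x,xX,\dots,xX^j$. For such a morphism,*
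$$\mathcal U^i=\{u: xX^tu=0\text{ for }0\le t\le j-i\}.\tag{3.1}$$

*Proof.* Monotonicity follows by induction, and stationarity by counting dimensions. On each Kronecker block, either $\mathbf E$ is injective or $\mathbf A-\lambda\mathbf E$ is surjective. In the first case $\mathcal W^q=\{0\}$, and in the second $\mathcal V_\lambda^q$ is the whole space. This proves (a). Part (b) follows from $\mathbf Ef^cX=\mathbf Af^c$. For (c), compare coefficients and note that $\Lambda_j$ has $\mathcal W^i=\{\xi:\xi_0=\dots=\xi_{j-i}=0\}$. ∎

**Theorem 3.3 (Complete invariants).** *Let $\Phi=sI-X$. Two systems are $\Phi$-equivalent if, and only if, their extended pencils are strictly equivalent and some invertible complex matrix $V$ commuting with $X$ maps the input Wong sequences of the first system onto those of the second.*

*Proof.* Necessity follows from Lemma 2.6. We prove sufficiency.

*Step 1: We show that $V$ may be chosen real.* Consider the matrices that commute with $X$ and map each subspace of the first system into its counterpart. They form a linear space closed under complex conjugation. The determinant does not vanish identically on this space, hence not on its real points. Replacing $f_2$ by $f_2h$, we may assume that $f_1$ and $f_2$ have the same input Wong sequences.

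*Step 2: We show that, for each complex Kronecker block $Z$, the set $\{pf: p:M\to Z\}$ is determined by the input Wong sequences of $f$.* We use the identity $\mathcal S^\perp L=(L^{-1}\mathcal S)^\perp$. Denote the rows of $p^c$ by $x_i$ and those of $p^r$ by $y_i$.

For $Z=\Lambda_j$, the conditions on $p$ are
$$x_{i-1}=y_i\mathbf E,\qquad x_i=y_i\mathbf A,\qquad 1\le i\le j.$$
By induction on $j$, the possible first rows $x_0$ form $(\mathcal W^j)^\perp$. The possible first rows of $(pf)^c$ thus form $(\mathcal U^j)^\perp$. They determine $pf$ by Proposition 3.2(c).

For $Z=(s-\lambda)I-N_j$, put $x_0=0$. The conditions are
$$x_i=y_i\mathbf E,\qquad x_{i-1}=y_i(\mathbf A-\lambda\mathbf E),\qquad 1\le i\le j.$$
By induction, the possible last rows $x_j$ form $(\mathcal V_\lambda^j)^\perp$, and those of $(pf)^c$ form $(\mathcal U_\lambda^j)^\perp$. A morphism $\Phi\to Z$ satisfies $x_{i-1}=x_i(X-\lambda I)$. It is therefore determined by its last row, and it vanishes unless $\lambda$ is an eigenvalue of $X$.

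For the remaining blocks, $Z(\lambda)$ is injective for every $\lambda\in\mathbb C$. A morphism $e:\Phi\to Z$ satisfies $Z(\lambda)e^c=E_Ze^c(\lambda I-X)$, where $E_Z$ is the leading coefficient of $Z$. Induction along the Jordan chains of $X$ gives $e^c=0$, and so $e=0$.

*Step 3: Conclusion.* By Step 2, the component of $f_1$ in each Kronecker block of $M_1$ factors through $f_2$. Hence $f_1=af_2$, and symmetrically $f_2=bf_1$. Taking real parts makes $a$ and $b$ real. Now apply Lemmas 2.7 and 2.6. ∎

## 4 Feedback forms

### 4.1 Hessenberg flags

**Definition 4.1.** Let $X$ act on a real or complex space. A *flag* is a sequence $\{0\}=\mathcal U_0\subseteq\mathcal U_1\subseteq\cdots$ that reaches the whole space. Its *type* is its sequence of dimensions. It is *Hessenberg* if $X\mathcal U_j\subseteq\mathcal U_{j+1}$ for all $j$. Two flags are *conjugate* if an automorphism commuting with $X$ maps one onto the other. A basis is *adapted* if each $\mathcal U_j$ is spanned by a subset of it.

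We use two forms of the Bruhat decomposition. Any two flags have a common adapted basis. A linear map between two spaces with flags is, in suitable adapted bases, a partial permutation matrix, that is, a $0/1$ matrix with at most one $1$ in each row and column.

**Lemma 4.2 (Quadratic case).** *Let $(X-\mu_1I)(X-\mu_2I)=0$ with $\mu_1,\mu_2$ in the ground field. Then $X$ together with any flag splits into pieces of dimension at most two, and there are finitely many conjugacy classes of flags of each type.*

*Proof.* In a basis adapted to the flag and to $\ker(X-\mu_1I)$, we have $X=\left[\begin{smallmatrix}\mu_1I&P\\0&\mu_2I\end{smallmatrix}\right]$. Change the adapted bases of the two summands so that $P$ is a partial permutation matrix. ∎

Now let $X=\operatorname{diag}(X_0,\lambda I)$ on $R_0\oplus R_1$, with $Y=X_0-\lambda I$ invertible, and let $\pi$ be the projection onto $R_0$. For a Hessenberg flag put $\mathcal A_j=\mathcal U_j\cap R_0$ and $\mathcal P_j=\pi\mathcal U_j$. Since $Y\mathcal P_j=(X-\lambda I)\mathcal U_j\subseteq\mathcal A_{j+1}$, the subspaces
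$$\mathcal D_{2j-1}=Y^{-j}\mathcal A_j,\qquad \mathcal D_{2j}=Y^{-j}\mathcal P_j$$
form a flag in $R_0$, which we call the *derived flag*. It satisfies $X_0\mathcal D_i\subseteq\mathcal D_{i+2}$.

**Lemma 4.3 (Removing a simple root).** *Two Hessenberg flags of the same type are conjugate if their derived flags are conjugate.*

*Proof.* We may assume that the two flags have the same $\mathcal A_j$ and $\mathcal P_j$. Put $\mathcal Q_j=(I-\pi)\mathcal U_j$. There is a surjection $\varphi_j:\mathcal Q_j\to\mathcal P_j/\mathcal A_j$ with
$$\mathcal U_j=\{y+z: z\in\mathcal Q_j,\ y\in\varphi_j(z)\}.$$
Its restriction to $\mathcal Q_{j-1}$ is $\varphi_{j-1}$ followed by the natural map. The same holds, with primes, for the second flag, and $\dim\mathcal Q_j=\dim\mathcal Q_j'$.

Suppose that $g:\mathcal Q_{j-1}\to\mathcal Q_{j-1}'$ is an isomorphism with $\varphi'_{j-1}g=\varphi_{j-1}$. Then $\varphi_j'g=\varphi_j$ on $\mathcal Q_{j-1}$. The kernels of $\varphi_j$ and $\varphi'_j$ have equal dimension, so we can extend $g$ to $\mathcal Q_{j-1}+\ker\varphi_j$, mapping kernel isomorphically onto kernel. On a complement, define $g$ by lifting $\varphi_j$ through $\varphi_j'$. This gives an isomorphism $\mathcal Q_j\to\mathcal Q_j'$ with $\varphi_j'g=\varphi_j$. Induction yields $g$ on $R_1$, and $\operatorname{diag}(I,g)$ conjugates the flags. ∎

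Call a real matrix $X$ *admissible* if its minimal polynomial has degree at most three and $X$ does not have three Jordan blocks two of which have size three.

**Proposition 4.4.** *An admissible matrix has finitely many conjugacy classes of complex Hessenberg flags of each type. Every other real matrix has infinitely many classes of real Hessenberg flags of some type.*

*Proof. Step 1: We reduce the first assertion to nilpotent matrices.* Lemmas 4.2 and 4.3 cover minimal polynomials of degree at most two and cubics with a simple root. After subtracting a scalar, we are left with $X^3=0$, where either $\operatorname{rk}X^2=1$ or $X$ has Jordan type $(3,3)$. It suffices to find an adapted basis in which $X$ is a $0/1$ matrix.

Put $\deg v=\min\{j:v\in\mathcal U_j\}$. A basis adapted also to $\ker X\subseteq\ker X^2$ gives a decomposition $U_1\oplus U_2\oplus U_3$ in which
$$X=\begin{bmatrix}0&X_{12}&X_{13}\\0&0&X_{23}\\0&0&0\end{bmatrix}.$$
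The blocks raise degrees by at most one, and $X_{12}$, $X_{23}$ are injective. Let $g_{12}:U_2\to U_1$ and $g_{23}:U_3\to U_2$ be maps that do not raise degrees. Conjugation by $I+g_{12}$ and $I+g_{23}$ preserves the flag, $X_{12}$ and $X_{23}$, and replaces $X_{13}$ by
$$X_{13}+g_{12}X_{23}-X_{12}g_{23}.\tag{4.1}$$
If the graph of the nonzero entries of $X$ is a forest, then rescaling the basis makes all these entries equal to one.

*Step 2: We treat $\operatorname{rk}X^2=1$.* Let $U_3=\langle e\rangle$. Choose adapted bases $(b_i)$ of $U_2$ and $(a_i)$ of $U_1$ with $X_{12}b_i=a_i$. Suppose that both $b_i$ and $a_i$ occur in $Xe$. If $\deg b_i\le\deg e$, remove $a_i$ by (4.1), with $g_{23}e$ a multiple of $b_i$. Otherwise $\deg b_i=\deg e+1\ge\deg a_i$. Then remove $a_i$ by letting $g_{12}$ send $b_i$ to a multiple of $a_i$ and the other basis vectors to zero. No other entry changes, and the final graph is a forest.

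*Step 3: We treat Jordan type $(3,3)$.* Identify $U_1,U_2,U_3$ with $\mathbb C^2$ through $X_{12}$ and $X_{23}$. On each $U_i$, the degree of nonzero vectors is either constant or smaller on one distinguished line $l_i$.

Suppose that at most two different lines are distinguished. Choose a basis $e,f$ of $\mathbb C^2$ whose copies $e_i,f_i\in U_i$ are adapted. Consider a nonzero entry of $X_{13}$ from $a_3$ to $b_1$, where $a,b\in\{e,f\}$. By (4.1), it can be removed on its own if $\deg b_2\le\deg a_3$ or $\deg b_1\le\deg a_2$. Otherwise
$$\deg b_2\ge\deg a_3+1\ge\deg b_1>\deg a_2.$$
So at most one entry remains, it has $a\ne b$, and the graph is a forest.

Suppose instead that $l_1,l_2,l_3$ are different. Let the degree on $U_i$ be $\alpha_i$ on $l_i$ and $\beta_i>\alpha_i$ elsewhere. Since $l_3\neq l_2$, we have $\beta_2\le\alpha_3+1$. Hence $\alpha_2\le\alpha_3$ and $\beta_2\le\beta_3$, and every map sending $l_3$ into $l_2$ is allowed as $g_{23}$. Likewise, every map sending $l_2$ into $l_1$ is allowed as $g_{12}$. These are two different hyperplanes of $\mathbb C^{2\times2}$, so (4.1) removes $X_{13}$ entirely. Choose $e\in l_1$ and $f\in l_2$ such that $e+f$ spans $l_3$. Then $e_1,f_1,e_2,f_2,e_3+f_3,e_3$ is a basis of the required kind.

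*Step 4: We treat minimal polynomials of degree $\nu\ge4$.* Take a real cyclic invariant subspace $R$ of dimension $\nu$. For every plane $\mathcal U_1\subseteq R$, the flag $\{0\}\subseteq\mathcal U_1\subseteq R\subseteq\mathbb R^m$ is Hessenberg. The planes form a manifold of dimension $2(\nu-2)$. The centralizer of $X|_R$ has dimension $\nu$, and its scalars act trivially. Its orbits thus have dimension at most $\nu-1<2(\nu-2)$, so there are infinitely many.

*Step 5: We treat the remaining inadmissible matrices.* After subtracting a real scalar, $X$ is nilpotent and has an invariant subspace of Jordan type $(3,3,1)$. Write its chains as
$$e_3\mapsto e_2\mapsto e_1\mapsto0,\qquad f_3\mapsto f_2\mapsto f_1\mapsto0,\qquad g\mapsto0.$$
For $t\in\mathbb R$, let $\mathcal U_j$ be spanned by the first $j$ of the vectors
$$e_1+tf_1,\quad f_1,\quad f_2+g,\quad e_2,\quad g,\quad e_3+f_3,\quad f_3,$$
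and let $\mathcal U_8=\mathbb R^m$. All these subspaces are invariant, so the flag is Hessenberg. Moreover,
$$X\mathcal U_3=\langle f_1\rangle,\qquad X(\mathcal U_4\cap X\mathcal U_7)=\langle e_1\rangle,\qquad X^2\mathcal U_6=\langle e_1+f_1\rangle.$$
A matrix conjugating two such flags fixes these three lines, so it is scalar on $\mathcal U_2$. Hence $t$ is invariant. ∎

### 4.2 Feedback pencils of finite type

**Theorem 4.5 (Finite type).** *A feedback pencil is of finite type if, and only if, it is strictly equivalent to $\operatorname{diag}(\Psi,\Lambda_1,\dots,\Lambda_1)$, where either part may be absent and $\Psi$ is a regular pencil with the following properties.*

*(i) The sizes of the largest Jordan blocks of the distinct eigenvalues of $\Psi$ in $\mathbb C\cup\{\infty\}$ sum to at most three.*

*(ii) $\Psi$ does not have three Jordan blocks two of which have size three.*

*Proof. Step 1: We exclude singular blocks other than $\Lambda_1$.* Definition 2.1 excludes $\Lambda_0$. By Lemma 2.8(a), it suffices to consider $\Phi=\Lambda_j$ with $j\ge2$ and $\Phi=\Lambda_j^\top$ with $j\ge0$. Comparing coefficients shows that all endomorphisms of these blocks are scalar.

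The systems with $n=1$ and $B=I_m$ form part of one PD class. Between them, (2.1) changes the column $sE-A$ only by a scalar factor and an element of $\mathcal F$. The space of such columns modulo $\mathcal F$ has dimension $2m-k$, which is $j-1$ for $\Lambda_j$ and $j+2$ for $\Lambda_j^\top$. This gives infinitely many classes unless $\Phi=\Lambda_2$. For $\Lambda_2$, the stateless systems $0=u_1+tu_2$ are PD-equivalent and pairwise $\Phi$-inequivalent.

By Lemma 2.8 and Remark 2.3, it remains to show that $\Phi=sI-X$ is of finite type exactly when $X$ is admissible.

*Step 2: We show that admissibility is sufficient.* Fix a PD class. If $\lambda$ is not an eigenvalue of $X$, then $\operatorname{rk}M(\lambda)=\operatorname{rk}[\lambda E-A,B]$, which is constant on the class. So the eigenvalues of all the extended pencils lie in one finite set, and only finitely many Kronecker forms occur.

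Let $\lambda_1,\dots,\lambda_r$ be the distinct eigenvalues of $X$. Continue $\mathcal U^0,\dots,\mathcal U^q$ by the subspaces
$$\mathcal U^q_{\lambda_1}\cap\dots\cap\mathcal U^q_{\lambda_{i-1}}\cap\mathcal U^j_{\lambda_i},\qquad i=r,\dots,1,\quad j=q,\dots,0.$$
By Proposition 3.2, this is a Hessenberg flag of bounded length. It determines $\mathcal U^j_{\lambda_i}$, which is the sum of the displayed subspace and the generalized eigenspaces of the other eigenvalues. Proposition 4.4 and Theorem 3.3 now leave finitely many $\Phi$-classes.

*Step 3: We show that admissibility is necessary.* Let $(\mathcal U_j)$ be a real Hessenberg flag. For each $j\ge0$ and each $x$ in a real basis of $\mathcal U_j^\perp$, take the morphism $\Phi\to\Lambda_j$ of Proposition 3.2(c). Stack these into one morphism $f:\Phi\to M$. The components with $j=0$ make $f^c$ injective, so $f$ represents a system, whose size depends only on the type of the flag. By (3.1) and the Hessenberg property,
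$$\mathcal U^i=\{u:X^tu\in\mathcal U_j\text{ whenever }0\le t\le j-i\}=\mathcal U_i.$$

Since $M(\lambda)$ has full row rank for all $\lambda\in\mathbb C$, so does the reduced pencil. It therefore has no finite eigenvalues, and the flags of one type produce only finitely many PD classes. By Lemma 2.6, nonconjugate flags produce $\Phi$-inequivalent systems. Apply Proposition 4.4. ∎

**Remark 4.6.** Among the counterexamples, only the one for $\Lambda_2$ needs $\ker B\ne\{0\}$. Indeed, $\mathcal U^1=\ker B$, and every flag in Step 3 can be shifted so that $\mathcal U_1=\{0\}$.

### 4.3 The feedback form for three ratios

Let $\lambda_1,\lambda_2,\lambda_3$ be distinct real numbers, and call a block $s-\lambda_i$ of $\Phi$ an *input of kind $i$*. By Remark 2.3, this covers any three real ratios, including purely proportional and purely derivative action. We specify a system by its extended pencil $M$ and the columns of $f^c$, which we call *input vectors*. Put $v_j(\lambda)=(1,\lambda,\dots,\lambda^j)^\top$.

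**Theorem 4.7 (Feedback form).** *Let $\Phi$ consist of any numbers of PD inputs and inputs of kinds $1,2,3$. Up to the order of the inputs, every system is $\Phi$-equivalent to a direct sum of the following blocks, and this sum is unique up to order.*

*(a) A real Kronecker block without input.*

*(b) $M=(s-\lambda_i)I-N_j$ with one input of kind $i$, whose input vector is the last unit vector.*

*(c) $M=\Lambda_j$ with one input of each kind $i\in J$ and input vectors $v_j(\lambda_i)$, where $\emptyset\ne J\subseteq\{1,2,3\}$ and $|J|\le j+1$.*

*(d) $M=\operatorname{diag}(\Lambda_j,\Lambda_{j-\varepsilon})$, where $j\ge1$ and $\varepsilon\in\{0,1\}$, with one input of each kind and input vectors*
$$\begin{bmatrix}v_j(\lambda_i)\\ \lambda_i^{1+\varepsilon}v_{j-\varepsilon}(\lambda_i)\end{bmatrix},\qquad i=1,2,3.$$

*(e) One PD input without state, with the equation $0=u$ or with no equation.*

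*Proof.* By Lemma 2.8(b), we may split off blocks (e) and assume $\Phi=sI-X$ with $X$ diagonal. All subspaces then have real bases, and we work over $\mathbb R$.

*Step 1: We compute the invariants of the blocks.* In (b), all $\mathcal U^t$ vanish, and $\mathcal U_{\lambda_i}^t$ is nonzero exactly for $t<j$. In (c) and (d), every $\mathcal U_\lambda^t$ is the whole space, and the flag $(\mathcal U^t)$ is given by (3.1). Its derived flag with respect to $\lambda_3$ grows at the following indices.

| Block | Indices |
|---|---|
| (c), $J=\{3\}$ | none |
| (c), $J=\{i\}$, $i\le2$ | $2j+1$ |
| (c), $J=\{i,3\}$, $i\le2$ | $2j$ |
| (c), $J=\{1,2\}$ | $2j-1,\ 2j+1$ |
| (c), $J=\{1,2,3\}$ | $2j-2,\ 2j$ |
| (d), $\varepsilon=0$ | $2j,\ 2j+1$ |
| (d), $\varepsilon=1$ | $2j-1,\ 2j$ |

In the last four cases the intermediate line is not invariant.

*Step 2: We match the invariants of a given system.* Choose a complement of $\mathcal U^q$ spanned by eigenvectors of $X$ adapted to the chains $\mathcal U_\lambda^t$. Such an eigenvector $u$ satisfies $M(\lambda)f^cu=0$ and $f^cu\notin\mathcal W^q$. So $f^cu$ has a nonzero component in a Jordan block at $\lambda$, and $u$ leaves $\mathcal U^t_\lambda$ for some $t$. Thus $\langle u\rangle$ carries the sequences of a block (b).

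On $\mathcal U^q$, split the derived flag of $(\mathcal U^t)$ by Lemma 4.2. An indecomposable piece is either a line, or a plane whose flag grows at two indices $a<b$ and has a noninvariant intermediate line. All such lines are conjugate, and $X_0\mathcal D_a\subseteq\mathcal D_{a+2}$ forces $b\le a+2$. Hence every piece occurs in the table. Take the corresponding sum of blocks (b)–(d). Add blocks (c) with $J=\{3\}$ to this sum and to the given system until the two flags have the same type. By Lemma 4.3, the input Wong sequences are now conjugate.

*Step 3: Conclusion.* Add to each of the two systems the extended pencil of the other, as a summand without input. Theorem 3.3 then shows that the given system is a direct summand of a sum of listed blocks.

The blocks are pairwise nonisomorphic, since they differ in $\Phi$ or in $M$. Blocks (a)–(c) are indecomposable because $M$ is, and blocks (e) are clearly indecomposable. In (d), $\mathcal U^j$ does not split along any proper decomposition of $X$. A splitting of (d) would therefore put all three inputs on a single block $\Lambda$. By (3.1), the flag would then grow by at most one dimension per step, whereas in (d) it has a step of two. The Krull–Schmidt theorem now gives existence and uniqueness. ∎

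With inputs of one kind only, blocks (a)–(c) give the P-feedback form of [7] after a rotation. Blocks (a) and (e) give the PD-feedback form.

## 5 Quasi feedback forms

**Definition 5.1.** A system *has a decoupled quasi $\Phi$-feedback form* if, in coordinates in which $\Phi=\operatorname{diag}(\Phi_1,\Phi_3)$, it is $\Phi$-equivalent to
$$\left[\operatorname{diag}(E_{11},E_{22},E_{33}),\ \operatorname{diag}(A_{11},A_{22},A_{33}),\ \begin{bmatrix}B_{11}&0\\0&0\\0&B_{33}\end{bmatrix}\right],$$
where the inputs are partitioned like the rows of $\Phi$ and

(i) $[E_{11},B_{11}]$ and $[\lambda E_{11}-A_{11},B_{11}]$ have full row rank for all $\lambda\in\mathbb C$;

(ii) $E_{22}$ is invertible;

(iii) $[\lambda E_{33}-A_{33},B_{33}]$ has full column rank for all $\lambda\in\mathbb C$.

Blocks may be absent, and the splitting of $\Phi$ may depend on the system. As in [2], the first part is completely controllable, the second is an uncontrollable ODE, and the third has only the trivial solution.

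We use the following result on Sylvester equations from [3] and [2, Appendix A]. Suppose that a pencil $M_1$ has full row rank at every point of $\mathbb C\cup\{\infty\}$, and that a pencil $C$ has full column rank at some point. Then every pencil of matching size equals $M_1(s)Y-ZC(s)$ for some constant matrices $Y,Z$.

**Theorem 5.2 (Quasi feedback form).** *Every system with $m$ inputs has a decoupled quasi $\Phi$-feedback form if, and only if,*
$$\operatorname{rk}\Phi(\lambda)=m\ \text{ for all }\lambda\in\mathbb C\qquad\text{and}\qquad \operatorname{im}G+H\ker G=\mathbb R^m.\tag{5.1}$$
*In that case one can also achieve that $[E_{11},B_{11}G_1]$ has full row rank, where $\Phi_1=sG_1-H_1$.*

*Proof.* The first condition in (5.1) says that $\Phi$ has only blocks $\Lambda_j$ and $sN_j-I$. The second then says that the latter have size one.

*Step 1: We show that (5.1) gives a triangular form.* Write $\Phi=\operatorname{diag}(\Phi_u,I_a)$, where $\Phi_u$ consists of blocks $\Lambda_j$. Write $M=\operatorname{diag}(M_1,M_2,M_3)$, where $M_1$ consists of blocks $\Lambda_j$, $M_2=sI-A_{22}$, and $M_3(\lambda)$ is injective for all $\lambda\in\mathbb C$.

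A morphism from $\Phi_u$ to $M_2$ or $M_3$ annihilates $\ker\Phi_u(\lambda)$ for all but finitely many $\lambda$. These kernels span the domain of $\Phi_u$, and $\Phi_u$ has full row rank, so the morphism vanishes. A morphism $I_a\to M_2$ vanishes by comparison of coefficients. The component $p:I_a\to M_3$ of $f$ satisfies $M_3(s)p^c=p^r$, so $\ker p^c=\ker p^r$. Join this kernel to $\Phi_u$ to form $\Phi_1$, and let $\Phi_3=I$ be a complement. Then
$$f=\begin{bmatrix}f_{11}&f_{13}\\0&0\\0&f_{33}\end{bmatrix},$$
and both components of $f_{33}$ are injective.

*Step 2: We remove $f_{13}$.* In suitable bases, $M_3=\left[\begin{smallmatrix}I&D(s)\\0&C(s)\end{smallmatrix}\right]$ and $f_{33}$ is the inclusion of the first block. Here $C(\lambda)$ is injective, so we can solve $M_1Y-ZC=f_{13}^rD$. Then
$$\psi=\big([f_{13}^c,Y],\ [f_{13}^r,Z]\big):M_3\to M_1$$
is a morphism with $\psi f_{33}=f_{13}$. The automorphism $\mathrm{id}-\psi$ of $M$ removes $f_{13}$.

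The morphisms $f_{11}$ and $f_{33}$ represent systems with extended pencils $M_1\cong[sE_{11}-A_{11},B_{11}\Phi_1]$ and $M_3\cong[sE_{33}-A_{33},B_{33}]$. Conditions (i)–(iii) and the additional rank condition follow from the properties of $M_1,M_2,M_3$.

*Step 3: We show that the first condition in (5.1) is necessary.* Let $w^\top\Phi(\lambda)=0$ with $w\ne0$. Choose a real matrix $A_0$ with simple eigenvalue $\lambda$ and eigenvector $v$, and a real matrix $Q$ with $w^\top Qv\neq0$. Consider
$$sE-A=\begin{bmatrix}Q\\sI-A_0\end{bmatrix},\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix}.$$
The rank of $[\mu E-A,B]$ is invariant under (2.1) and drops at $\mu=\lambda$. In a decoupled form, the first and third parts have constant rank, so $\lambda E_{22}-A_{22}$ would be singular. Hence some matrix
$$\begin{bmatrix}QT+\Phi(\lambda)K\\(\lambda I-A_0)T\end{bmatrix}$$
would have a nonzero kernel vector $x$. The second block row makes $Tx$ a nonzero multiple of $v$. Multiplying the first by $w^\top$ gives a contradiction.

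*Step 4: We show that the second condition is necessary.* Suppose that $\Phi$ has a block $sN_j-I$ with $j\ge2$. For this block take the system with one state given by
$$sE-A=(sN_j-I)e_1,\qquad B=N_j,$$
where $e_1$ is the first unit vector. Its extended pencil is $M=[sN_j-I,\ 0]$.

This system is indecomposable. Since $sN_j-I$ is indecomposable, a proper splitting would have a summand without input. That summand has at most one state, so it is the block $\Lambda_0$ of $M$. It would give a kernel vector of $M$ outside $\operatorname{im}\iota$, and there is none.

Append $0=u''$ for the remaining inputs. If the result had a decoupled form, then by Krull–Schmidt our system would be a summand of the first or third part. It would therefore satisfy (i) or (iii). But $\operatorname{rk}[E,B]=j-1$ contradicts (i), and $\ker B\ne\{0\}$ contradicts (iii). ∎

For $\Phi=I$, splitting off $\ker B_{11}$ gives the decoupled quasi P-feedback form of [2]. For PD-feedback, $\Phi_3$ is absent, and Lemma 2.8(b) applied to the first part gives the decoupled quasi PD-feedback form. Comparing Theorems 4.5 and 5.2 yields the following.

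**Corollary 5.3.** *A feedback pencil is of finite type and admits decoupled quasi feedback forms for all systems if, and only if, it is strictly equivalent to $\operatorname{diag}(I,\Lambda_1,\dots,\Lambda_1)$, where either part may be absent.*

**Example 5.4 (The two properties are independent).** Pure derivative feedback, $\Phi=sI$, is of finite type but violates (5.1).

Conversely, let $\Phi$ consist of $r$ copies of $\Lambda_4$, so that (5.1) holds. For a system with $B=I$, the pencil $sE-A$ modulo feedback is a triple of $r\times n$ matrices, by Step 1 of the proof of Theorem 4.5. The transformations $V$ and $T$ act by simultaneous equivalence. For $n=r$, the classification thus contains that of pairs of $r\times r$ matrices under simultaneous similarity, although every system has a decoupled quasi form.

## 6 Conclusion

We have determined the feedback pencils whose classes refine the PD classes only finitely, and those for which decoupled quasi forms always exist. Both criteria can be read off the Kronecker form of $\Phi$, and neither implies the other. P-feedback, PD-feedback and their input-wise mixtures are the only laws that satisfy both. The positive results use all input transformations in $GL_\Phi$; the negative results hold for every subgroup as well.
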